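\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}

\begin{document}

\title{Conditions for the uniqueness of optimal epidemic control\\
for every final time, with application to cholera quarantine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal controls of compartmental epidemic models with quadratic cost are usually
known to be unique only when the final time is small. We give conditions for
uniqueness for every final time. Suppose first that the uncontrolled disease invades
and settles at a globally attracting, linearly stable endemic equilibrium. We prove
that the optimality system has exactly one solution, for all final times, when the
cost weight is large and exceeds $(K+o(1))\ln(1/|y_0|)$. Here $|y_0|$ is the initial
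infection, and $K$ is an explicit multiple of the steepest decline of the uncontrolled
epidemic curve. If the controls slow down the invasion, then $K$ cannot be lowered.
Next, for a class of models whose controls remove infection, we prove that an extremal
with small cumulative burden is the unique global optimum, whatever the final time and
the weight. If full control contains the disease, this gives uniqueness for all final
times and all small weights, provided that the initial infection is small or that full
control is uniformly beneficial at the margin. We apply both results to the SIQRB
cholera model with quarantine.

\medskip
\noindent{\bf Keywords:} optimal control, uniqueness, sufficient conditions,
SIQRB cholera model, Hopf--Lax formula.

\medskip
\noindent{\bf Mathematics Subject Classification 2020:} 49K15, 49K40, 92D30.
\end{abstract}

\section{Introduction}

Cholera is an intestinal infection that spreads mainly through contaminated water.
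Its mathematical models therefore couple the human population to a bacterial
reservoir \cite{Shuai,TianWang}. In \cite{LST}, Lemos-Pai\~ao, Silva and Torres add a
class of patients treated in quarantine. They seek the quarantine policy that
minimizes the infection accumulated on $[0,T]$ plus a quadratic cost with weight $W$.

Such problems are usually solved through the Pontryagin Maximum Principle. This is
only a necessary condition, so a further argument is needed to know that a computed
policy is the best one. The standard argument proves uniqueness for small $T$
\cite{Fister,Freddi,Gaff}, and this restriction persists in recent work \cite{Soma}.
Theorem~8 of \cite{LST}, following Remark~4.1 of \cite{ST}, asserts uniqueness for all
$T$ because the system is autonomous. That inference is not valid: the optimality
system has data at both ends of the interval, so short intervals cannot be chained.
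Several optimal solutions have in fact been found numerically in lockdown models
\cite{Caulkins,Nowak}. The closest uniqueness results that we know beyond small $T$
concern positive linear dynamics \cite{Colaneri,Rantzer}, stable bilinear systems with
an $L^1$ cost \cite{ElM}, or weights above a bound that depends on $T$ \cite{Autran}.

Here we ask when the conclusion of \cite[Theorem~8]{LST} is true. We answer at both
ends of the cost scale, for general classes of nonlinear models.

For expensive controls, assume that the uncontrolled disease invades at rate $r$ and
then converges to a stable endemic equilibrium (hypotheses (A1)--(A3) below). Let $h$
be the uncontrolled epidemic curve, let $-\rho$ be the gradient of the invasion rate
with respect to the controls, and put
\begin{equation}\label{K}
K=\frac{|\rho|^2}{r^3}\,\sup_{t\in\R}\bigl(-h'(t)\bigr).
\end{equation}
For each $\vartheta>0$, there is exactly one extremal for every $T$ as soon as
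\[
W\ge\max\bigl\{W_0(\vartheta),\,(K+\vartheta)\ln(1/|y_0|)\bigr\},
\]
where $W_0$ does not depend on the initial state (Theorem~\ref{thm:exp}). If the
controls slow down the invasion, then $K$ is the best constant
(Theorem~\ref{thm:sharp}). At this scale of weights, the problem reduces
asymptotically to a minimization in one variable (Theorem~\ref{thm:HL}).

For controls that remove infection (hypotheses (B1)--(B3)), we replace the condition
of small final time by one of small \emph{cumulative burden}
(Theorem~\ref{thm:burden}). This yields uniqueness for all $T$ and all small $W$, if
full control contains the disease and either the initial infection is small or a sign
condition holds along fully controlled trajectories (Theorem~\ref{thm:cheap}).

Section~\ref{sec:model} presents the models and hypotheses. Section~\ref{sec:analysis}
describes weakly controlled trajectories. The uniqueness theorems are proved in
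Section~\ref{sec:ocp} and applied to cholera in Section~\ref{sec:cholera}.
Section~\ref{sec:conc} sums up and says what remains open.

\section{Model formulation}\label{sec:model}

Let $x=(y,z)$, where $y$ lists the infected compartments and $z$ the others. We
consider
\begin{equation}\label{sys}
y'=M(x,u)\,y,\qquad z'=g(x,u),\qquad x(0)=(y_0,z_0)\in\Omega,\quad y_0\neq0 .
\end{equation}
The admissible controls are the measurable functions with values in $[0,1]^m$. The set
$\Omega\subset\{y\ge0\}$ is compact, convex and positively invariant under all of
them. The maps $M$ and $g$ are smooth near $\Omega$ and affine in $u$. The
off-diagonal entries of $M$ are nonnegative on $\Omega\times[0,1]^m$. The cost is
\[
J(u)=\int_0^T\Bigl(\ell(x)+\frac W2|u|^2\Bigr)dt,\qquad
\ell(x)=\sum_j\ell_jy_j,\quad \ell_j\ge0,\quad W>0 .
\]
We call $\int_0^T\ell\,dt$ the \emph{burden}. We write
\[
|y|=\sum_jy_j,\qquad L=\max\{0,\ln(1/|y_0|)\},\qquad \Psi(\xi)=\xi-1-\ln\xi .
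\]
Other norms of vectors are Euclidean. The letters $C$ and $c$ denote positive
constants that do not depend on $T$, $W$, the control or the initial state.

The model of \cite{LST} is the case $y=(I,B)$, $z=(S,Q,R)$, $\ell=I+B$ and
\begin{equation}\label{cholera}
\begin{cases}
S'=\Lambda-\varphi(B)S+\omega R-\mu S,\\
I'=\varphi(B)S-(\gamma+\delta u)I,\\
Q'=\delta uI-(\varepsilon+\alpha_2+\mu)Q,\\
R'=\varepsilon Q-(\omega+\mu)R,\\
B'=\eta I-dB,
\end{cases}
\qquad \varphi(B)=\frac{\beta B}{\kappa+B},\quad \gamma=\alpha_1+\mu .
\end{equation}
Its parameters are positive, except that $\omega$, $\alpha_1$ and $\alpha_2$ may
vanish. Here $\Omega$ consists of the nonnegative states with
$S+I+Q+R\le\Lambda/\mu$ and $B\le\Lambda\eta/(\mu d)$.

Write \eqref{sys} as $x'=f(x,u)$ and let $H=\ell+\frac W2|u|^2+\lambda\cdot f$. To each
control we attach the adjoint vector and the \emph{switching vector}
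\[
\lambda'=-H_x,\quad \lambda(T)=0,\qquad \psi=-f_u^{\top}\lambda .
\]
The $L^2$ gradient of $J$ is $Wu-\psi$, so $\psi$ does not depend on the coordinates
used for the state. A control is an \emph{extremal} if
\begin{equation}\label{proj}
u_i=\min\{\max\{0,\psi_i/W\},1\},\qquad i=1,\dots,m .
\end{equation}
Equivalently, $J'(u)(\tilde u-u)\ge0$ for all admissible $\tilde u$. Optimal controls
exist and are extremals \cite{Cesari}.

For expensive controls we use the following hypotheses.
\begin{itemize}
\item[(A1)] The system $z'=g(0,z,0)$ has a linearly stable equilibrium $z^0$, with
$(0,z^0)\in\Omega$, that attracts every point of $\Omega\cap\{y=0\}$.
\item[(A2)] The matrix $M(0,z^0,0)$ is irreducible and its dominant eigenvalue $r$ is
positive.
\item[(A3)] For $u=0$, system \eqref{sys} has a linearly stable equilibrium $E^*$ with
$y\ne0$ that attracts every point of $\Omega\cap\{y\neq0\}$.
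\end{itemize}
For small constant $u$, the equilibrium $z^0$ continues to $z^0(u)$, and $r$ continues
to a simple eigenvalue $r(u)$ of $M(0,z^0(u),u)$. Put $\rho=-\nabla r(0)$. The next
hypothesis is needed only in Section~\ref{sec:sharp}.
\begin{itemize}
\item[(A4)] The vector $\rho$ is nonnegative and nonzero.
\end{itemize}

For cheap controls we use a separate list, with $\mathbf 1=(1,\dots,1)$.
\begin{itemize}
\item[(B1)] All $\ell_j$ are positive, and $M(x,u)=M(x,0)-\operatorname{diag}(Pu)$ for
a nonnegative matrix $P$ with no zero column.
\item[(B2)] Each off-diagonal entry of $M$ is identically zero or is positive on
$\Omega$, and $M$ is irreducible.
\item[(B3)] $g(x,u)=A(z-z^0)+G(x,u)y$, with $z^0$ constant, $A$ a Hurwitz matrix and
$G$ smooth.
\item[(B4)] If $u\equiv\mathbf 1$, then $|y(t)|\le Ce^{-ct}|y_0|$.
\item[(B5)] Along every trajectory in $\Omega$ with $u\equiv\mathbf 1$ on an interval
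$[t,T]$, one has $\psi_i(t)\ge c\min\{1,T-t\}\min_jy_j(t)$ for all $i$.
\end{itemize}
Hypothesis (B4) says that full control contains the disease. Hypothesis (B5) says that
a slight relaxation of full control always increases the burden.

\section{Model analysis}\label{sec:analysis}

In this section we assume (A1)--(A3).

\subsection{The invasion orbit and weakly controlled trajectories}

Let $\pi^0$ be the positive eigenvector of $M(0,z^0,0)$ whose entries sum to one. Set
\[
s=|y|,\qquad \zeta=\ln s,\qquad \pi=y/s,\qquad v=(\pi-\pi^0,z-z^0),\qquad
q=(\zeta,v).
\]
Then \eqref{sys} becomes $q'=F=(F_1,F_2)$, where
\[
F_1(s,v,u)=\mathbf 1^{\top}M\pi,\qquad F_2(s,v,u)=(M\pi-F_1\pi,\;g).
\]
These functions are smooth in $(s,v)$ up to $s=0$, on a compact set. Since
$\partial_\zeta=s\,\partial_s$, every derivative of $F$ or $\ell$ that involves $\zeta$
is $O(s)$. Also $\nabla_q\ell=O(s)$.

At the origin, $F_1=r$ and $F_2=0$. The matrix $N=\partial_vF_2(0)$ is block triangular,
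and it is Hurwitz by (A1) and the Perron--Frobenius theorem. Thus, for $u=0$, the point
$(s,v)=(0,0)$ is a hyperbolic equilibrium with one unstable direction. Exactly one
orbit $\Gamma$ with $s>0$ emanates from it. We call it the \emph{invasion orbit} and
write it in the coordinates $q$. By part (iv) of the next lemma it lies in $\Omega$, so
it tends to $E^*$. The \emph{epidemic curve} is $h(t)=\ell(\Gamma(t))$. We have
$h'(\pm\infty)=0$, so the constant \eqref{K} is finite and nonnegative. It is positive
exactly when $h$ decreases somewhere.

\begin{lemma}\label{lem:weak}
There are $s_*\in(0,1)$ and $u_*>0$ with the following properties. Let $u$ be
admissible on $[0,\infty)$ with $\|u\|_\infty\le u_*$. Then the onset time
$\tau=\min\{t\ge0:s(t)\ge s_*\}$ is finite. Moreover, with $\varpi(t)=e^{-c|t-\tau|}$:
\begin{enumerate}
\item[(i)] $s\le C\varpi$ and $|v|\le C(e^{-ct}+\varpi+\|u\|_\infty)$ on $[0,\tau]$.
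\item[(ii)] $\tau\le C(1+L)$ and $r\tau=L+O(1+\tau\|u\|_\infty)$.
\item[(iii)] On $[0,\tau]$, the forward transition matrices of $F_q$ are uniformly
bounded, and those of $\partial_vF_2$ decay uniformly exponentially. On
$[\tau,\infty)$, those of $F_q$ decay uniformly exponentially.
\item[(iv)] If $\|u_n\|_\infty\to0$ and $L_n\to\infty$, then
$q_n(\tau_n+\cdot)\to\Gamma$ locally uniformly. Here, and from now on, $\Gamma$ is
normalized to reach the level $s_*$ first at time $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use a standard robustness property. Let $0$ be a linearly stable equilibrium of a
smooth field $X$ that attracts each point of a compact set. Consider a solution of
$\xi'=X(\xi)+e(t)$ that starts in this set, with $\|e\|_\infty$ small. It satisfies
\begin{equation}\label{robust}
|\xi(t)|\le Ce^{-ct}+C\int_0^te^{-c(t-t')}|e(t')|\,dt' .
\end{equation}
Furthermore, every linear system whose matrix is uniformly close enough to
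$DX(\xi(t))$ is uniformly exponentially stable. Indeed, by compactness and continuous
dependence, the solution enters a small neighbourhood of $0$ within a fixed time. There
one uses a quadratic Lyapunov function for $DX(0)$.

On the face $s=0$, with $u=0$, we have $z\to z^0$ by (A1). The equation for $\pi$ is then
a vanishing perturbation of one for which $\pi^0$ attracts the whole simplex. Hence
$v\to0$ by \eqref{robust}. The basin of $0$ for $v'=F_2(0,v,0)$ is open, so it contains
the $v$-components of all states with $s$ small enough.

Apply \eqref{robust} to $v$ before time $\tau$, with $e=O(s+|u|)$. If $s_*$ and $u_*$ are
small, we obtain
\begin{equation}\label{growth}
\zeta'\ge r/2-Ce^{-ct}\qquad\text{on }[0,\tau).
\end{equation}
This gives $\tau\le C(1+L)$ and $s\le C\varpi$. A second use of \eqref{robust} gives (i).
Integration of $\zeta'=r+O(s+|v|+|u|)$ gives (ii).

The robustness property also gives the decay for $\partial_vF_2$ on $[0,\tau]$. If the
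column $\partial_\zeta F$ of $F_q$ is replaced by zero, the resulting triangular system
therefore has bounded transition matrices. That column is $O(\varpi)$, so Gronwall's
inequality gives the bound for $F_q$. For $t\ge\tau$, apply the robustness property to
$E^*$ and the compact set $\{s\ge s_*\}$, reducing $u_*$ if necessary. This proves
(iii).

In (iv), we have $\tau_n\to\infty$, and subsequences converge by the Arzel\`a--Ascoli
theorem. Any limit is an uncontrolled solution with $s+|v|\le Ce^{ct}$ for $t\le0$, so
it is a translate of $\Gamma$. By \eqref{growth}, it first reaches $s_*$ at time $0$.
\end{proof}

\subsection{The delay produced by a weak control}

Define the row vector $a=-\partial_vF_1(0)N^{-1}$. For constant $u$, the number $r(u)$ is
the value of $F_1(0,\cdot,u)$ at the zero of $F_2(0,\cdot,u)$ near the origin.
Therefore
\begin{equation}\label{phase}
\partial_v(F_1+aF_2)(0)=0,\qquad \partial_u(F_1+aF_2)(0)=-\rho^{\top}.
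\end{equation}

\begin{lemma}\label{lem:delay}
Let $L_n\to\infty$, $L_n=O(W_n)$ and $\|u_n\|_\infty=O(1/W_n)$. Let $\tau_n$ and
$\tau_n^0$ be the onset times under $u_n$ and under the zero control, from the same
initial state. Then
\[
r(\tau_n-\tau_n^0)=\int_0^{\tau_n}\rho\cdot u_n\,dt+o(1).
\]
\end{lemma}

\begin{proof}
By \eqref{phase}, there is a smooth function $e(s,v)=O(s+|v|^2)$ such that
\[
(\zeta+av)'=r-\rho\cdot u+e(s,v)+O\bigl((s+|v|)|u|\bigr).
\]
Integrate along each trajectory up to its onset time, and subtract. The initial values
agree, and the final values have the same limit by Lemma~\ref{lem:weak}(iv). The last
term contributes $O(1/W_n)$.

It remains to compare the two integrals of $e$. Fix $t_*>0$. On the first $t_*$ units of
time, their difference tends to zero by continuous dependence. On the last $t_*$ units,
it tends to zero by (iv). On the rest, each integral is $O(e^{-ct_*}+1/W_n)$ by (i) and
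(ii). Let $n\to\infty$ and then $t_*\to\infty$.
\end{proof}

\section{Optimal control problem}\label{sec:ocp}

Controls on $[0,T]$ are always extended by zero. We begin with a compactness property.

\begin{lemma}\label{lem:closed}
Fix $W$ and the initial state. Let $T_n\to T>0$, and let $u_n$ be optimal for $T_n$.
Then a subsequence converges weakly in $L^2$ to an optimal control for $T$, and the
burdens converge along it.
\end{lemma}

\begin{proof}
Take a weakly convergent subsequence. The dynamics are affine in $u$, so the states
converge uniformly. The $L^2$ norm is weakly lower semicontinuous. The optimal cost is
continuous in $T$ because the integrand is bounded. Hence the limit is optimal.
\end{proof}

\subsection{Uniqueness for expensive controls}

We assume (A1)--(A3), and compute $H$ and $\lambda$ in the coordinates $q$.

\begin{lemma}\label{lem:small}
If $\|u\|_\infty\le u_*$, then $|\lambda|\le C$. Moreover, there are $C_1$ and $W_1$
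such that, for $W\ge W_1$, every extremal belongs to the convex set
\[
\mathcal U_W=\{u\text{ admissible}:\|u\|_\infty\le C_1/W\}.
\]
\end{lemma}

\begin{proof}
Suppose that $|u|\le u_*$ on $[t,T]$. If $Y$ is the transition matrix of $F_q$, then
\begin{equation}\label{adj}
\lambda(t)=\int_t^TY(t',t)^{\top}\nabla\ell(q(t'))\,dt' .
\end{equation}
Apply Lemma~\ref{lem:weak} with initial time $t$. Before the onset, $Y$ is bounded and
$\nabla\ell=O(\varpi)$. After it, $Y=O(\varpi)$ and $\nabla\ell$ is bounded. Hence
$|\lambda(t)|\le C$ and $|\psi(t)|\le C_1$.

An extremal is continuous and vanishes at $T$. By \eqref{proj}, the bound $|u|\le u_*$
on $[t,T]$ implies $|u|\le C_1/W$ there. If $W\ge2C_1/u_*$, this bound therefore
propagates backwards to $t=0$.
\end{proof}

The next lemma is the main estimate. It shows that, at leading order, convexity can be
lost only through a shift of the whole epidemic in time.

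\begin{lemma}[Second variation]\label{lem:hess}
Let $W_n\to\infty$, $L_n/W_n\to\varkappa\in[0,\infty)$, $u_n\in\mathcal U_{W_n}$ and
$T_n-\tau_n\to\theta\in[-\infty,\infty]$. Let each $w_n$ be a bounded function with
$\|w_n\|_{L^2(0,T_n)}=1$. Then
\[
\liminf_{n\to\infty}\frac{J''(u_n)[w_n,w_n]}{W_n}\ \ge\ 1-\nu\max\{0,-h'(\theta)\},
\qquad\text{where }\nu=\frac{\varkappa|\rho|^2}{r^3}.
\]
\end{lemma}

\begin{proof}
We omit the index $n$ and pass to subsequences freely. By Lemma~\ref{lem:weak}(ii),
$\tau/W\to\varkappa/r$. Let $\xi=(\xi_1,\xi_2)$ solve $\xi'=F_q\xi+F_uw$ with $\xi(0)=0$.
Differentiating the state equation twice and using the adjoint equation, we get
\begin{equation}\label{second}
J''(u)[w,w]=W+\int_0^T\bigl(H_{qq}[\xi,\xi]+2H_{qu}[\xi,w]\bigr)dt .
\end{equation}

\emph{Step 1: bounds.} Put $\bar w(t)=\int_0^te^{-c(t-t')}|w(t')|\,dt'$, so that
$\|\bar w\|_2+\|\bar w\|_\infty\le C$. Since $\int_0^\tau|w|\le\sqrt\tau$,
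Lemma~\ref{lem:weak}(iii) gives
\begin{equation}\label{xi}
\begin{aligned}
&|\xi_1|\le C\sqrt\tau,\qquad |\xi_2|\le C(\sqrt\tau\,\varpi+\bar w)
&&\text{on }[0,\tau],\\
&|\xi|\le C(\sqrt\tau\,\varpi+\bar w)&&\text{on }[\tau,\infty).
\end{aligned}
\end{equation}
The derivatives $H_{qq}$ and $H_{qu}$ are bounded, and on $[0,\tau]$ those involving
$\zeta$ are $O(\varpi)$. Consequently,
\begin{equation}\label{dom}
|H_{qq}[\xi,\xi]|\le C(\tau\varpi+\bar w^2),\qquad
\int_0^T|H_{qu}[\xi,w]|\,dt\le C(\sqrt\tau+1)=o(W).
\end{equation}
If $\varkappa=0$ or $\theta=-\infty$, the integral in \eqref{second} is $o(W)$ and we are
done. Assume that neither holds.

\emph{Step 2: the limit is a time shift.} The functions $\xi(\tau+\cdot)/\sqrt W$ are
bounded, and their forcing term tends to zero in $L^2$. They converge locally uniformly
to a solution $\bar\xi$ of the variational equation along $\Gamma$. By \eqref{xi},
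$\bar\xi_1$ is bounded and $\bar\xi_2=O(e^{ct})$ as $t\to-\infty$. Thus
$\bar\xi_1'=O(e^{ct})$, and $\bar\xi\to(r\sigma,0)$ for some $\sigma\in\R$. The function
$\Gamma'$ solves the same equation and tends to $(r,0)$. The transition matrices along
$\Gamma$ are bounded, so $\bar\xi=\sigma\Gamma'$.

\emph{Step 3: size of the shift.} By \eqref{phase} and Lemma~\ref{lem:weak}(i), on
$[0,\tau]$ we have
\[
(\xi_1+a\xi_2)'=-\rho\cdot w+O(\varpi|\xi_1|)
+O\bigl((e^{-ct}+\varpi+1/W)(|\xi_2|+|w|)\bigr).
\]
Fix $t_*>0$ and integrate over $[0,\tau-t_*]$. By \eqref{xi} and the Cauchy--Schwarz
inequality,
\[
|(\xi_1+a\xi_2)(\tau-t_*)|\le(|\rho|+Ce^{-ct_*})\sqrt\tau+C .
\]
Divide by $\sqrt W$, and let $n\to\infty$ and then $t_*\to\infty$. We obtain
$r|\sigma|\le|\rho|\sqrt{\varkappa/r}$, that is, $\sigma^2\le\nu$.

\emph{Step 4: value of the limit.} By dominated convergence in \eqref{adj},
$\lambda(\tau+\cdot)$ converges on $(-\infty,\theta)$ to a bounded solution $\bar\lambda$
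of the adjoint equation along $\Gamma$. If $\theta$ is finite, then
$\bar\lambda(\theta)=0$. By \eqref{dom}, the integral in \eqref{second}, divided by $W$,
tends to
\[
\sigma^2\int_{-\infty}^\theta H_{qq}[\Gamma',\Gamma']\,dt .
\]
Now $\Gamma'''=F_q\Gamma''+F_{qq}[\Gamma',\Gamma']$ and
$h''=\nabla\ell\cdot\Gamma''+\ell_{qq}[\Gamma',\Gamma']$. Together with the adjoint
equation, these give
\[
H_{qq}[\Gamma',\Gamma']=(\bar\lambda\cdot\Gamma''+h')' .
\]
Since $\Gamma''$ and $h'$ vanish at $\pm\infty$, the limit equals $\sigma^2h'(\theta)$.
Step 3 completes the proof.
\end{proof}

\begin{theorem}[Uniqueness for every final time]\label{thm:exp}
Assume (A1)--(A3). For each $\vartheta>0$ there is $W_0$, depending only on $\vartheta$
and the model, with the following property. For every initial state in $\Omega$ with
$y_0\ne0$, every $W\ge\max\{W_0,(K+\vartheta)L\}$ and every $T>0$, there is exactly one
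extremal. It is the unique optimal control.
\end{theorem}

\begin{proof}
We claim that, if $W_0\ge W_1$ is large enough, then $J''(u)[w,w]>0$ for all
$u\in\mathcal U_W$ and all bounded $w\ne0$. Otherwise there are sequences as in
Lemma~\ref{lem:hess} with $\varkappa\le1/(K+\vartheta)$ and $J''(u_n)[w_n,w_n]\le0$. This
is impossible, because the lower bound in that lemma is at least $1-K\varkappa>0$.

Let $u\ne\tilde u$ be extremals. They lie in $\mathcal U_W$, so
$j(\sigma)=J(u+\sigma(\tilde u-u))$ satisfies $j''>0$ on $[0,1]$. Extremality gives
$j'(0)\ge0\ge j'(1)$, a contradiction. An optimal control exists, so it is the only
extremal.
\end{proof}

\subsection{Sharpness of the threshold}\label{sec:sharp}

For $\nu>0$ and $t\in\R$, define
\[
\mathcal F_t(\theta)=\int_{-\infty}^\theta h(t')\,dt'+\frac{(t-\theta)^2}{2\nu},
\qquad D(u)=\frac1r\int_0^T\rho\cdot u\,dt' .
\]
The function $\mathcal F_t$ attains its minimum, and each minimizer satisfies
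\begin{equation}\label{char}
t-\theta=\nu h(\theta)\ge0,\qquad 1+\nu h'(\theta)\ge0 .
\end{equation}

\begin{theorem}[Reduction to one variable]\label{thm:HL}
Assume (A1)--(A4). Let $W_n\to\infty$, $L_n/W_n\to\varkappa\in(0,\infty)$ and
$T_n-\tau^0_n\to t\in\R$, and put $\nu=\varkappa|\rho|^2/r^3$.
\begin{enumerate}
\item[(i)] The optimal costs converge to $\min\mathcal F_t$. If the $u_n$ are optimal,
then every limit point of the bounded sequence $t-D(u_n)$ minimizes $\mathcal F_t$.
\item[(ii)] If $\mathcal F_t$ has exactly $j$ minimizers, and $\mathcal F_t''>0$ at each
of them, then for large $n$ there are at most $j$ optimal controls.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider any controls with $\|u_n\|_\infty=O(1/W_n)$. By Lemma~\ref{lem:small}, this
includes the optimal ones. By Lemma~\ref{lem:weak}(ii), both $T_n-\tau_n$ and $D(u_n)$
are bounded. Lemma~\ref{lem:delay} then gives
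\begin{equation}\label{age}
T_n-\tau_n=t-D(u_n)+o(1).
\end{equation}
By Lemma~\ref{lem:weak}(i) and (iv), the burden equals
$\int_{-\infty}^{t-D(u_n)}h+o(1)$. The Cauchy--Schwarz inequality gives
\[
\frac{W_n}2\|u_n\|_2^2\ge\frac{W_nr^2D(u_n)^2}{2|\rho|^2T_n}
=\frac{D(u_n)^2}{2\nu}+o(1).
\]
Hence $J(u_n)\ge\mathcal F_t(t-D(u_n))+o(1)$, with equality for constant controls
parallel to $\rho$. By (A4), such controls realize any fixed value $D\ge0$ when $n$ is
large. In view of \eqref{char}, this proves (i).

For (ii), surround each minimizer by a compact interval on which $1+\nu h'>0$. For each
interval, the controls $u\in\mathcal U_{W_n}$ with $t-D(u)$ in that interval form a convex
set. By \eqref{age} and Lemma~\ref{lem:hess}, $J$ is strictly convex on each of these $j$
sets for large $n$. By (i), they contain all optimal controls.
\end{proof}

\begin{theorem}[The constant $K$ is optimal]\label{thm:sharp}
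Assume (A1)--(A4), and let $0<K'<K$. For every initial state with $L$ large enough, the
problem with $W=K'L$ has two distinct optimal controls for some $T$.
\end{theorem}

\begin{proof}
Take any sequence of states with $L_n\to\infty$, and put $\varkappa=1/K'$. Then
$\nu\sup(-h')=K/K'>1$, so $1+\nu h'(\theta_0)<0$ for some $\theta_0$. By \eqref{char},
$\theta_0$ minimizes no $\mathcal F_t$. All minimizers lie below $\theta_0$ for
$t_-=\theta_0-1$, and above $\theta_0$ for $t_+=\theta_0+\nu\sup h+1$.

For $T\in[\tau_n^0+t_-,\tau_n^0+t_+]$ and $u$ optimal, consider the number
$T-\tau_n^0-D(u)-\theta_0$. By Theorem~\ref{thm:HL}(i), applied to subsequences, this
number is never zero when $n$ is large. It is negative at the left endpoint and positive
at the right one. The final times at which it can be negative, and those at which it can
be positive, form two closed sets by Lemma~\ref{lem:closed}. These nonempty sets cover
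an interval, so they meet.
\end{proof}

\begin{remark}
Under (A1)--(A4), the infimum of the weights beyond which uniqueness holds for all $T$
is thus $(K+o(1))L$ as $L\to\infty$. The expression $\min\mathcal F_t$ is the Hopf--Lax
formula \cite{Evans}. Its derivative in $t$ is the entropy solution, at ``time'' $\nu$, of
Burgers' equation with initial profile $h$. The threshold $K$ corresponds to the first
formation of a shock.
\end{remark}

\subsection{Uniqueness for small burdens and for cheap controls}

We now assume (B1)--(B3) in place of (A1)--(A4). Fix $\Theta\ge1$. We consider initial
states that are \emph{balanced}, meaning that $0<y_{0,j}\le\Theta y_{0,i}$ for all $i,j$.
Constants may depend on $\Theta$.

The matrix $M$ is bounded, and it dominates a constant irreducible matrix with
nonnegative off-diagonal entries. Comparison on $[0,1]$ and on $[t-1,t]$ shows that
$y_i(t)\ge c|y(t)|$ for all $i$, all $t$ and all controls. So the nonzero rates
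$m_{ij}=M_{ij}y_j/y_i$, $i\ne j$, lie between two positive constants. Define the
\emph{remaining burden} $b(t)=\int_t^T\ell\,dt'$. Since $|\ell'|\le C\ell$,
\begin{equation}\label{lb}
\min\{1,T-t\}\,|y(t)|\le Cb(t).
\end{equation}

In this subsection we use the coordinates $q=(\ln y,z)$, with the logarithm taken
componentwise. They are known to convexify positive linear systems with diagonal control
\cite{Rantzer}; see also \cite{Colaneri}. We need to control the nonlinear terms
uniformly in $T$ and $W$. With adjoint vector $(p,\chi)$, the Hamiltonian is
\[
H=\ell+\sum_{i\ne j}p_im_{ij}+\sum_ip_iM_{ii}(x,0)-p\cdot Pu+\chi\cdot g+\frac W2|u|^2 .
\]

\begin{lemma}\label{lem:markov}
On any interval $[t,t']$, the backward transition matrix of the adjoint system is
bounded by $C\exp\bigl(C\int_t^{t'}\ell\bigr)$. Moreover, there is $b_0\in(0,1]$ such that,
whenever $b(t)\le b_0$, we have at time $t$
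\[
|p|+|\chi|\le Cb,\qquad p_j\ge cb,\qquad \psi_i\ge cb\qquad\text{for all }i,j.
\]
\end{lemma}

\begin{proof}
The adjoint equations have the form
\begin{align*}
-p_j'&=\sum_{i\ne j}(p_im_{ij}-p_jm_{ji})+y_j\bigl(\ell_j+O(|p|+|\chi|)\bigr),\\
-\chi'&=A^{\top}\chi+O(|p|)+O(|y||\chi|).
\end{align*}
Omit the terms with a factor $y$. Then $p$ evolves, in reversed time, as the law of a
Markov chain with jump rates $m_{ij}$, and $\chi$ solves a stable system driven by $p$.
This system has bounded transition matrices. The omitted homogeneous terms have
coefficients $O(\ell)$, so Gronwall's inequality gives the first assertion. Variation of
constants then gives $|p|+|\chi|\le Cb$ when $b\le1$.

For small $b_0$, the last term in the equation for each $p_j$ is at least $c\ell$. Over a
time at most $1$, the chain stays at $j$ with probability at least $c$. Over a longer
time, it ends at $j$ with probability at least $c$ from any state. Therefore $p_j\ge cb$.

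Finally, $\psi=P^{\top}p+O(|y||\chi|)$. Since $\chi(T)=0$ and $|\chi'|\le Cb$, we have
$|\chi|\le Cb\min\{1,T-t\}$. By \eqref{lb}, $|y||\chi|\le Cb^2$. Hence $\psi_i\ge cb$ if
$b_0$ is small.
\end{proof}

\begin{theorem}[Small burden implies global optimality]\label{thm:burden}
Assume (B1)--(B3), with a balanced initial state. There is $b_0>0$, depending only on
$\Theta$ and the model, with the following property for all $T$ and $W$. If $u$ is an
extremal and $b(t_1)\le b_0$, then $u$ is the unique optimal control on $[t_1,T]$ from the
state $x(t_1)$.
\end{theorem}

\begin{proof}
Let $\tilde u$ be another control on $[t_1,T]$, with trajectory $\tilde x$ from the same
state. Write $\Delta u=\tilde u-u$, and similarly for the other variables. As in the
sufficiency argument of \cite{LS}, integration by parts gives the exact identity
\begin{equation}\label{exact}
\Delta J=\int_{t_1}^T\bigl(H(\tilde q,\tilde u)-H(q,u)-H_q(q,u)\Delta q\bigr)dt,
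\end{equation}
where $H$ is always evaluated with the adjoint vector of $u$.

By \eqref{proj} and $\psi_i\ge0$,
\[
\frac W2(\tilde u_i^2-u_i^2)-\psi_i\Delta u_i\ge\frac{\psi_i}2(\Delta u_i)^2 .
\]
Indeed, the left side is $\frac W2(\Delta u_i)^2$ if $\psi_i\le W$. Otherwise it is
$\frac W2(\Delta u_i)^2+(\psi_i-W)|\Delta u_i|$. Lemma~\ref{lem:markov} now gives
\begin{equation}\label{upart}
H(\tilde q,\tilde u)-H(\tilde q,u)\ge cb|\Delta u|^2-Cb|\Delta x||\Delta u| .
\end{equation}

For a function $\Phi$ of the state, write
$\operatorname{rem}\Phi=\Phi(\tilde q)-\Phi(q)-\Phi_q(q)\Delta q$. Put
\[
\mathcal E=\operatorname{rem}\ell=\sum_j\ell_jy_j\Psi(\tilde y_j/y_j).
\]
The inequality $\Psi(\xi)\ge(\xi-1)^2/(2\max\{1,\xi\})$ gives
$|\Delta y|^2\le C\mathcal E$. We also have
$\Delta y_j-y_j\Delta\ln y_j=y_j\Psi(\tilde y_j/y_j)$. Hence, if $\Phi$ is smooth in $x$,
Taylor's formula in $x$ gives $\operatorname{rem}\Phi=O(\mathcal E+|\Delta z|^2)$.

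Each nonzero $m_{ij}$ is the exponential of $\ln M_{ij}$ plus a linear function of $q$.
By convexity of the exponential,
$\operatorname{rem}m_{ij}\ge m_{ij}\operatorname{rem}\ln M_{ij}$, and $\ln M_{ij}$ is
smooth by (B2). Since $p\ge0$, it follows that
\[
\operatorname{rem}H(\cdot,u)\ge\mathcal E-Cb(\mathcal E+|\Delta z|^2).
\]
Add \eqref{upart} and use Young's inequality. For small $b_0$, we find
\begin{equation}\label{almost}
\Delta J\ge\int_{t_1}^T\Bigl(\frac{\mathcal E}2+cb|\Delta u|^2-Cb|\Delta z|^2\Bigr)dt .
\end{equation}

By (B3), $\Delta z'=A\Delta z+O(|\Delta y|+\ell|\Delta z|+\ell|\Delta u|)$. Also
$\int_{t_1}^T\ell\le b_0$ and $\int_{t_1}^T\ell^2\le Cb_0$. The Gronwall and
Cauchy--Schwarz inequalities yield
\[
|\Delta z(t)|^2\le C\int_{t_1}^te^{-c(t-t')}
\bigl(\mathcal E+b_0|\Delta u|^2\bigr)(t')\,dt' .
\]
Because $b$ is decreasing, this implies
$\int b|\Delta z|^2\le Cb_0\int(\mathcal E+b|\Delta u|^2)$. For small $b_0$, inequality
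\eqref{almost} thus gives $\Delta J\ge c\int b|\Delta u|^2$. This is positive unless
$\tilde u=u$.
\end{proof}

Since $b(0)\le T\max_\Omega\ell$, Theorem~\ref{thm:burden} includes uniqueness for small
$T$, with a bound on $T$ that does not depend on $W$. We now remove that bound.

\begin{theorem}[Uniqueness for cheap controls]\label{thm:cheap}
Assume (B1)--(B4). There is $W_*>0$, depending only on $\Theta$ and the model, such that
the following holds for all $W\le W_*$, all $T>0$ and all balanced initial states.
\begin{enumerate}
\item[(i)] If $|y_0|\le W_*$, then the optimal control is unique.
\item[(ii)] If (B5) holds, then there is exactly one extremal, whatever the size of
$y_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Consider an extremal with $b(0)\le b_0$. By Lemma~\ref{lem:markov}, it equals
$\mathbf 1$ on the initial interval where $cb\ge W$. By (B4),
$b(0)\le C(|y_0|+W)\le b_0/2$ if $W_*$ is small.

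Let $\mathcal T$ be the set of final times for which some optimal control has burden at
most $b_0$. It contains all small $T$, and it is closed in $(0,\infty)$ by
Lemma~\ref{lem:closed}. For $T\in\mathcal T$, the optimal control is unique by
Theorem~\ref{thm:burden}, and its burden is at most $b_0/2$. Lemma~\ref{lem:closed} then
shows that $\mathcal T$ is open. Hence $\mathcal T=(0,\infty)$.

(ii) We take $b_1$ small compared with $b_0$, and then $W_*$ small compared with $b_1$.
For an extremal $u$, let $t_1$ be the first time at which $b\le b_1$.

We claim that $u=\mathbf 1$ on $[0,t_1)$. Suppose that $t_1>0$. Then
$\psi_i(t_1)\ge cb_1>W$. Let $[t_0,t_1]$ be the largest interval ending at $t_1$ on which
$u=\mathbf 1$. If $b(t_0)\le b_0$, then $\psi_i(t_0)\ge cb_1>W$.

If $b(t_0)>b_0$, split the adjoint vector on $[t_0,t_1]$ into the solution that vanishes
at $t_1$ and a homogeneous solution with final value $O(b_1)$. By (B4),
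\begin{equation}\label{full}
\int_{t_0}^{t_1}\ell\,dt\le C\min\{1,t_1-t_0\}\,|y(t_0)| .
\end{equation}
So the homogeneous part remains $O(b_1)$, by Lemma~\ref{lem:markov}. By (B5) and
\eqref{full}, the other part contributes at least $c(b_0-b_1)$ to $\psi_i(t_0)$. Again
$\psi_i(t_0)>W$. In both cases, continuity of $\psi$ forces $t_0=0$, which proves the
claim.

Now let $u$ and $\tilde u$ be extremals, with $t_1\le\tilde t_1$. They agree on $[0,t_1)$.
By \eqref{full}, applied to $\tilde u$ on $[t_1,\tilde t_1]$, and by \eqref{lb},
\[
\tilde b(t_1)\le b_1+C\min\{1,T-t_1\}\,|y(t_1)|\le Cb_1\le b_0 .
\]
By Theorem~\ref{thm:burden}, each of them is the unique optimal control on $[t_1,T]$ from
the same state. Hence $u=\tilde u$.
\end{proof}

\section{Application to the SIQRB model}\label{sec:cholera}

Put $\beta_0=\beta\Lambda/(\mu\kappa)$. The reproduction numbers of \eqref{cholera} with
full quarantine and with no quarantine are
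\[
R_0=\frac{\beta_0\eta}{d(\gamma+\delta)},\qquad
\overline R_0=\frac{\beta_0\eta}{d\gamma}.
\]
The first is the one computed in \cite{LST}.

\subsection{Expensive quarantine}

\begin{theorem}\label{thm:cholexp}
If $\overline R_0>1$, then model \eqref{cholera} satisfies (A1)--(A4). Thus
Theorems~\ref{thm:exp}--\ref{thm:sharp} apply to it, with
\[
K=\frac{\delta^2(r+d)^2}{r^3(2r+\gamma+d)^2}\,\sup(-h'),
\]
where $r>0$ solves $(r+\gamma)(r+d)=\beta_0\eta$. For the Haiti parameters in
\cite[Table~1]{LST}, one has $K>0$.
\end{theorem}

\begin{proof}
Hypotheses (A1) and (A2) are immediate. Differentiating
$(r(u)+\gamma+\delta u)(r(u)+d)=\beta_0\eta$ gives $\rho=\delta(r+d)/(2r+\gamma+d)$, and
hence (A4).

For $u=0$, the endemic equilibrium has $Q^*=R^*=0$ and
$B^*=\mu\kappa(\overline R_0-1)/(\mu+\beta)$. Two of its eigenvalues are
$-(\varepsilon+\alpha_2+\mu)$ and $-(\omega+\mu)$. The others solve
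\[
(\xi+\mu+\varphi(B^*))(\xi+\gamma)(\xi+d)
=\frac{\kappa}{\kappa+B^*}\,\gamma d\,(\xi+\mu).
\]
Comparison of moduli excludes $\operatorname{Re}\xi\ge0$.

For global attraction we use the usual Volterra function; compare
\cite{Korobeinikov,TianWang}. Denote by a hat the ratio of a quantity to its equilibrium
value, and let
\[
V=S^*\Psi(\hat S)+I^*\Psi(\hat I)+\frac{\gamma I^*}{d}\Psi(\hat B)+Q+R .
\]
This is defined for $t>0$ when $y_0\ne0$. A direct computation gives
\[
V'\le-\gamma I^*\Bigl(\Psi(1/\hat S)+\Psi(\hat S\hat\varphi/\hat I)
+\Psi(\hat I/\hat B)+\Psi(\hat B)-\Psi(\hat\varphi)\Bigr)-\mu(Q+R).
\]
If $\hat B\neq1$, then $\hat\varphi$ lies strictly between $1$ and $\hat B$. So $V'<0$
away from the equilibrium, and (A3) follows.

For Haiti, $\beta=0.8$, $\kappa=10^6$, $\eta=10$, $d=0.33$, $0.015<\gamma<0.016$,
$\Lambda<0.5$ and $\Lambda/\mu>22000$. Along $\Gamma$, put $Z=I+0.02B$ and
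$\phi=\beta S/(\kappa+B)$. Then
\[
Z'=(0.2-\gamma)I+(\phi-0.0066)B,\qquad S'\ge-\phi B .
\]
As long as $\phi\ge0.01$, which holds near $t=-\infty$, we have $Z'\ge0.17Z$ and
$(S+3Z)'\ge0$. If also $Z\le2000$, then $S\ge16000$ and $B\le10^5$, so that $\phi>0.011$.
Therefore $Z$ reaches $2000$, and $\sup h\ge2000$. On the other hand,
$h(+\infty)\le(1+\eta/d)\Lambda/\gamma<1100$. Hence $h$ decreases somewhere.
\end{proof}

In particular, the uniqueness assertion of \cite[Theorem~8]{LST} needs a restriction on
the weight or the initial state, even for the Haiti parameters.

\subsection{Cheap quarantine}

Let $\lambda_1,\dots,\lambda_5$ be the adjoint variables of $S,I,Q,R,B$. Put
$\lambda_6=\lambda_5+1/\eta$, $k=1+d/\eta$ and $\varsigma=\kappa/(\kappa+B)$. Then
$\psi=\delta I(\lambda_2-\lambda_3)$, and
\begin{equation}\label{choladj}
\begin{aligned}
-\lambda_1'&=\varphi(\lambda_2-\lambda_1)-\mu\lambda_1,&
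-\lambda_2'&=\eta\lambda_6-(\gamma+\delta u)\lambda_2+\delta u\lambda_3,\\
-\lambda_3'&=\varepsilon\lambda_4-(\varepsilon+\alpha_2+\mu)\lambda_3,&
-\lambda_4'&=\omega\lambda_1-(\omega+\mu)\lambda_4,\\
-\lambda_6'&=k+\varsigma\frac{S\varphi}{B}(\lambda_2-\lambda_1)-d\lambda_6,&
\lambda_6(T)&=1/\eta .
\end{aligned}
\end{equation}

\begin{theorem}
Let $R_0<1$, $S_->0$ and $\Theta\ge1$. Consider the initial states in $\Omega$ with
$S(0)\ge S_-$ and $\Theta^{-1}\le B(0)/I(0)\le\Theta$. There is $W_*>0$ such that the
optimal quarantine is unique, for all $W\le W_*$ and all $T$, in each of the following
cases:
\begin{enumerate}
\item[(i)] $I(0)+B(0)\le W_*$;
\item[(ii)] $R_0<1/2$ and $\omega\le\omega_*$, where $\omega_*>0$ depends only on the
other parameters of \eqref{cholera}.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $S_-\le\Lambda/(\beta+\mu)$. Then $\Omega\cap\{S\ge S_-\}$ is
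invariant, and (B1)--(B3) hold on it. Comparison with the linearization at the
disease-free equilibrium gives (B4). By Theorem~\ref{thm:cheap}, it remains to check
(B5) in case (ii).

Let $u\equiv1$. Choose $\vartheta\in(0,1)$ with $R_0(1+\vartheta)<\vartheta$, and put
$\lambda_*=\vartheta k/\beta_0$. Consider the largest interval ending at $T$ on which
$\lambda_2\le\lambda_*$ and $\lambda_6\ge0$. There, \eqref{choladj} gives
$\lambda_1,\dots,\lambda_4\ge0$ and
\[
\lambda_1\le\lambda_*,\qquad \lambda_4\le\frac{\omega\lambda_*}\mu,\qquad
\lambda_3\le\frac{\omega\lambda_*}\mu\min\{1,\varepsilon(T-t)\}.
\]
Since $S\varphi/B\le\beta_0$, we get $c\le\lambda_6\le(1+\vartheta)k/d$, with $c$
independent of $\omega$. For small $\omega$ it follows that
\[
\lambda_2\le R_0(1+\vartheta)k/\beta_0+\omega\lambda_*/\mu<\lambda_* .
\]
So these bounds hold on the whole time interval. The bound $\lambda_6\ge c$ gives
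$\lambda_2\ge c\min\{1,T-t\}$. For small $\omega$, the difference $\lambda_2-\lambda_3$
has a lower bound of the same form, which is (B5).
\end{proof}

\subsection{An explicit test for permanent immunity}

When $\omega=0$, identity \eqref{exact} gives a test with no unspecified constant. It can
be applied directly to a computed extremal.

\begin{proposition}
Let $\omega=0$ and $S(0),I(0),B(0)>0$, with $T$ and $W$ arbitrary. If
$I\lambda_2+B\lambda_6$ is nonincreasing along an extremal $u$, then
\[
J(\tilde u)-J(u)\ge\frac W2\|\tilde u-u\|_2^2
\]
for every admissible $\tilde u$.
\end{proposition}

\begin{proof}
Here $\lambda_3=\lambda_4=0$. By \eqref{choladj},
\[
-(I\lambda_2+B\lambda_6)'=E:=kB-S\varphi\bigl(\varsigma\lambda_1
+(1-\varsigma)\lambda_2\bigr),
\]
so $E\ge0$. Since $-\lambda_6'=(E+S\varphi\lambda_2)/B-d\lambda_6$, the variables
$\lambda_1,\lambda_2,\lambda_6$ solve, in reversed time, a cooperative system with
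nonnegative data. They are therefore nonnegative.

The burden equals $\int_0^TkB\,dt+(B(T)-B(0))/\eta$. For this form of the cost, use the
coordinates $q=(\ln S,\ln I,\ln B)$. The adjoint vector is
$(p_1,p_2,p_3)=(S\lambda_1,I\lambda_2,B\lambda_6)\ge0$, and
\[
H=kB+p_1\Bigl(\frac\Lambda S-\varphi-\mu\Bigr)
+p_2\Bigl(\frac{S\varphi}I-\gamma-\delta u\Bigr)
+p_3\Bigl(\frac{\eta I}B-d\Bigr)+\frac W2u^2 .
\]
Identity \eqref{exact} holds with the additional term $\operatorname{rem}B(T)/\eta\ge0$.
The control terms contribute at least $\frac W2(\Delta u)^2$. The functions $1/S$ and
$I/B$ are convex in $q$.

Write $\Psi=\Psi(\tilde B/B)$. Both $\varphi$ and $\ln(\kappa+B)$ are concave in $B$.
Together with the convexity of the exponential, this gives
\[
\operatorname{rem}B=B\Psi,\qquad
\operatorname{rem}\varphi\le\varsigma\varphi\Psi,\qquad
\operatorname{rem}\frac{S\varphi}I\ge-\frac{S\varphi}I(1-\varsigma)\Psi .
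\]
So the state terms contribute at least $E\Psi\ge0$.
\end{proof}

\section{Conclusion}\label{sec:conc}

A short horizon is not necessary for the uniqueness of an optimal epidemic control, and
autonomy alone is not sufficient. For expensive controls, under (A1)--(A4), the
obstruction is the possibility of shifting an epidemic peak in time. It is overcome
asymptotically at the weight $K\ln(1/|y_0|)$, which can be computed from one uncontrolled
trajectory and one eigenvalue problem. For controls that remove infection, under
(B1)--(B3), it is enough that the cumulative burden be small.

The constants $W_0$, $W_*$, $b_0$ and $\omega_*$ are not computed here, and we do not
classify the weights between the cheap and the expensive regimes. In particular, our
theorems do not decide whether the specific simulation in \cite{LST}, with $W=2000$,
$I(0)=1700$ and $T=182$, has a unique optimum. We also do not know whether (B5) holds
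for \eqref{cholera} whenever $R_0<1$.

\end{document}
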